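# Optimal Scaling Bounds for Metropolis Algorithms with Gaussian Noise on Laplace and Lasso Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the product Laplace distribution in dimension $d$, the Moreau–Yosida Metropolis-adjusted Langevin algorithm (MY-MALA) with a small smoothing parameter has optimal step size of order $d^{-2/3}$. We determine how much a different drift can gain on this target. We allow every proposal $W+\sigma Z$, where $W$ is an arbitrary, possibly random, function of the current state and $Z$ is an independent standard Gaussian vector. The largest step size $\sigma^2$ compatible with a non-vanishing stationary acceptance rate has order $d^{-2/3}\log d$, and we find the best limiting acceptance rate at this scale. Among drifts that are negligible relative to the noise, the best expected squared jumping distance is asymptotically $(\pi^{1/3}/3)\log d$ times that of MY-MALA. Among deterministic substitutes for the gradient with entries bounded by $d^{1/7}$, the best gain is an explicit constant, numerically $1.71$. The upper bound $d^{-2/3}\log d$ extends to non-product lasso posteriors with a bounded Hessian for the smooth part, a bounded Poincaré constant, and a non-vanishing average density at the kinks.

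## 1 Introduction

Many Markov chain Monte Carlo methods for a density $\pi_d\propto e^{-U}$ on $\mathbb R^d$ are built from a discretized Langevin diffusion. From the current state $X$ they propose
$$Y=X-\frac{\sigma^2}{2}b(X)+\sigma Z, \tag{1}$$
with $Z$ standard Gaussian, and apply a Metropolis–Hastings correction. The choice $b=0$ gives random walk Metropolis, and $b=\nabla U$ gives the Metropolis-adjusted Langevin algorithm (MALA). On smooth product targets their optimal step sizes $\sigma^2$ have order $d^{-1}$ and $d^{-1/3}$ [15, 16].

Potentials in sparse regression and imaging contain $\ell^1$ terms and are not differentiable. A common remedy is to take for $b$ the gradient of the Moreau–Yosida envelope of $U$ with parameter $\lambda$ [14, 7], which gives MY-MALA. Crucinio, Durmus, Jiménez and Roberts [4] analyzed it on the product Laplace distribution when $\lambda=O(\sigma^2)$. They found the step size $d^{-2/3}$ and the optimal acceptance rate $0.360$, and neither depends on $\lambda$.

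This leaves open whether the exponent $2/3$ is a defect of one particular drift. On smooth targets, correcting the mean and covariance of the proposal improves $d^{-1/3}$ to $d^{-1/5}$ [8]. One might hope for a similar gain from heavier smoothing, random smoothing or a learned drift.

We show that no such change improves the exponent. Gaussian noise erases the fine structure of the target at a kink, and in high dimension this loss can be detected whatever happened before the noise was added. A logarithmic gain is nevertheless possible, and we compute it exactly.

Our contributions are the following.

1) For lasso posteriors satisfying Assumption A1 below, every proposal that ends by adding independent Gaussian noise of variance $\sigma^2\gg d^{-2/3}\log d$ has vanishing acceptance rate. Nothing is assumed about the drift (Theorem 1).

2) For the Laplace target we find the best limiting acceptance rate at $\sigma^2=\ell^2d^{-2/3}\log d$. A randomized modification of MY-MALA attains it. This gives the best expected squared jumping distance among drifts that are negligible relative to the noise (Theorems 2 and 3).

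3) For the Laplace target and proposals (1) with entries of $b$ bounded by $d^{1/7}$, the logarithm disappears. We find the best constant and an asymptotically optimal $b$. This class contains MY-MALA for every $\lambda$ (Theorem 4).

Section 2 defines the algorithms and reviews earlier work. Section 3 states the results, Section 4 draws practical conclusions, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Background

### 2.1 Proposals with Gaussian noise

Let $\gamma_\sigma$ be the density of $\mathrm N(0,\sigma^2 I)$, in any dimension. A proposal has *noise level* $\sigma$ if
$$Y=W+\sigma Z, \tag{2}$$
where $W$ is drawn from an arbitrary Markov kernel given $X$, and $Z$ is standard Gaussian and independent of $(X,W)$. This covers (1), stochastic gradients, inexact proximity maps, and Gaussian proposals with any position-dependent covariance $\Sigma(x)\succeq\sigma^2I$. A proposal with noise level $\sigma$ also has every smaller noise level, since part of the noise can be absorbed into $W$.

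All chains start at stationarity. Let $q_d$ be the proposal density and set
$$P(x,y)=\pi_d(x)q_d(x,y),\qquad P^\top(x,y)=P(y,x),\qquad M=P\wedge P^\top .$$
The acceptance rate and the expected squared jumping distance per coordinate are
$$a_d=\iint M,\qquad \mathrm{ESJD}_d=\frac1d\iint|y-x|^2M(x,y)\,dx\,dy .$$
The measure $M$ is symmetric, and both its marginals are dominated by $\pi_d$. For any other accept/reject rule giving a reversible chain, the measure of accepted moves is dominated by $M$ [17]. Our upper bounds therefore apply to such rules too.

We say that (2) has *drift ratio at most* $\kappa$ if $|W-X|\le\kappa\sigma\sqrt d$ almost surely. In that case, concentration of $|Z|$ gives, for a universal constant $C$,
$$(1-\kappa-d^{-1/4})_+^2\,(a_d-Cd^{-2})\le\frac{\mathrm{ESJD}_d}{\sigma^2}\le(1+\kappa+d^{-1/4})^2\,(a_d+Cd^{-2}). \tag{3}$$
Some restriction of this kind is needed to bound $\mathrm{ESJD}_d$, because otherwise $W$ could be a fresh draw from $\pi_d$.

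### 2.2 Optimal scaling and related works

Write $p(x)=e^{-|x|}/2$ and $\pi_d^{\mathrm L}=p^{\otimes d}$, and let $\Phi$ be the standard normal distribution function. For MY-MALA on $\pi_d^{\mathrm L}$ with $\sigma^2=\ell^2d^{-2/3}$ and $\lambda$ proportional to $\sigma^{2v}$, $v\ge1$, Theorem 2 of [4] gives
$$a_d\to2\Phi(-K_{\mathrm L}\ell^{3/2}),\qquad K_{\mathrm L}=(72\pi)^{-1/4}.$$
The optimal $\mathrm{ESJD}_d$ is then asymptotic to $h_{\mathrm L}d^{-2/3}$, where $h_{\mathrm L}=\max_\ell 2\ell^2\Phi(-K_{\mathrm L}\ell^{3/2})$. This is our benchmark. If $K_{\mathrm L}$ is replaced by another constant $K$, the maximum becomes $(K_{\mathrm L}/K)^{4/3}h_{\mathrm L}$ and is still reached at acceptance rate $0.360$.

Most other results concern specified algorithms. Random walk Metropolis keeps the scaling $d^{-1}$ on the Laplace target [6]. Vogrinc and Kendall [19] obtain anomalous exponents for rough potentials. Liu and Tong [12] bound from below the spectral gaps of random walk Metropolis and subgradient MALA, and Xin and Zhang [20] bound the complexity of the unadjusted Moreau–Yosida scheme. Proposals with improved scaling on smooth targets are constructed in [8, 5]. The lower bounds of [3, 10] use rapidly oscillating potentials, whereas here the target is given and the oscillation is in a test function.

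Brown and Jones [1] give an acceptance bound that is uniform over the mean of a Gaussian proposal. It compares the height of the target with the maximum of the proposal density, and is uninformative for $\pi_d^{\mathrm L}$ when $\sigma$ is small.

Several ingredients below are borrowed. A frequency cut-off growing like the square root of a logarithm is familiar from Gaussian deconvolution [2]. The series (5) is van Cittert's iteration, a version of which is used for normal mixtures in [9]. Gibbs updates through a Gaussian auxiliary variable appear, for instance, in [18].

## 3 Optimal scaling over classes of drifts

### 3.1 Lasso targets

**Assumption A1.** The target is $\pi_d\propto e^{-U}$ with $U(x)=F(x)+\sum_i\theta_i|x_i|$ and $\theta_i\in[0,1]$. For some $L\ge1$:

- $F$ is $C^2$ and $\|\nabla^2F\|_{\mathrm{op}}\le L$;
- $\operatorname{Var}_{\pi_d}\varphi\le L\,\mathbb E_{\pi_d}|\nabla\varphi|^2$ for all locally Lipschitz $\varphi\in \mathrm L^2(\pi_d)$;
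- $\beta:=d^{-1}\sum_i\theta_i\pi_{d,i}(0)\ge1/L$, where $\pi_{d,i}$ is the $i$-th marginal density.

The last condition says that a positive fraction of the kinks lie in the bulk of the distribution.

**Theorem 1.** *Assume A1 and $d\ge2$. There is a constant $C$, depending only on $L$, such that for all $\sigma\in(0,1]$ the following hold.*

*(a) For every probability measure $\nu$ on $\mathbb R^d$,*
$$1-\|\pi_d-\nu*\gamma_\sigma\|_{\mathrm{TV}}=\int\pi_d\wedge(\nu*\gamma_\sigma)\le\frac{C\log^{3/2}(e/\sigma)}{d\sigma^3}. \tag{4}$$

*(b) For every proposal with noise level $\sigma$, the acceptance rate $a_d$ is at most the right side of (4).*

*(c) If the drift ratio is also at most $\kappa$, then $\mathrm{ESJD}_d$ and the spectral gap are at most $C(1+\kappa)^2d^{-2/3}\log d$.*

*Proof.* See Appendix A. ∎

**Example 1.** The Laplace target has Poincaré constant $4$ and $\beta=1/2$, so A1 holds with $L=4$. It also holds with $L=4$ for the product target with potential $|x|+x^2/2$. For that target the scaling $d^{-2/3}$ was observed numerically in [4]. Theorem 1 shows that no drift allows a step size larger than this by more than a factor of order $\log d$.

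### 3.2 Laplace target

For the Laplace target the logarithm in (4) is necessary, and the transition can be described exactly. Put
$$K_*=\Big(\frac{3}{8\pi^2}\Big)^{1/4}.$$

**Theorem 2.** *Let $\pi_d=\pi_d^{\mathrm L}$ and $\sigma^2=\ell^2d^{-2/3}\log d$, with $\ell>0$ fixed.*

*(a) Every sequence of proposals with noise level $\sigma$ satisfies $\limsup_d a_d\le2\Phi(-K_*\ell^{3/2})$.*

*(b) There is such a sequence with drift ratio tending to $0$ and $a_d\to2\Phi(-K_*\ell^{3/2})$.*

*(c) With the infimum taken over all probability measures on $\mathbb R^d$,*
$$\inf_\nu\|\pi_d^{\mathrm L}-\nu*\gamma_\sigma\|_{\mathrm{TV}}\to1-2\Phi(-K_*\ell^{3/2}/\sqrt2).$$

*Proof.* See Appendices B.1–B.3. ∎

The proposal in (b) is built as follows. Let $\lambda=1/\log d$ and $J=\lfloor\lambda^2/\sigma\rfloor$. Let $G$ be the operator $G\varphi=e^{-\sigma^2/2}\varphi*\gamma_\sigma$ on functions of one variable. Define
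$$r_j=(I-G)^jp,\qquad\varepsilon=(1-e^{-\sigma^2/2})^J,\qquad\bar\nu=\frac{e^{-\sigma^2/2}}{1-\varepsilon}\sum_{j=0}^{J-1}r_j . \tag{5}$$
The function $\bar\nu$ is an approximate Gaussian deconvolution of $p$. Next let $g^\lambda(x)=\min_u\{|u|+(u-x)^2/(2\lambda)\}$ and
$$p_0=\tfrac12e^{-g^\lambda-\lambda},\qquad w_\lambda(x)=x-\tfrac{\sigma^2}{2}(g^\lambda)'(x).$$
Let $\nu_0$ be the density of the image of $p_0(x)\,dx$ under $w_\lambda$, and put
$$\nu_1=\bar\nu-\nu_0,\qquad \bar p=p_0+\nu_1*\gamma_\sigma .$$
We will see that $\nu_1>0$ for large $d$. Independently for each coordinate:

- with probability $p_0(X_i)/\bar p(X_i)$, take the Moreau–Yosida step $W_i=w_\lambda(X_i)$;
- otherwise, draw $W_i$ from the density proportional to $w\mapsto\nu_1(w)\gamma_\sigma(X_i-w)$.

Finally, reset $W=X$ if $|W-X|>\lambda^{1/4}\sigma\sqrt d$. On average, only a fraction $O(1/\log d)$ of the coordinates use the second rule.

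We can now optimize over the step size and the drift together.

**Theorem 3.** *Let $\pi_d=\pi_d^{\mathrm L}$. Let $E_d(\kappa)$ be the supremum of $\mathrm{ESJD}_d$ over $\sigma\in(0,1]$ and all proposals (2) with drift ratio at most $\kappa$. For every $\kappa>0$,*
$$\frac{\pi^{1/3}}3\le\liminf_d\frac{E_d(\kappa)}{h_{\mathrm L}d^{-2/3}\log d}\le\limsup_d\frac{E_d(\kappa)}{h_{\mathrm L}d^{-2/3}\log d}\le(1+\kappa)^2\frac{\pi^{1/3}}3 .$$
*The lower bound is attained by the proposal above, with $\ell$ chosen to give limiting acceptance rate $0.360$.*

*Proof.* See Appendix B.4. ∎

### 3.3 Deterministic drifts

Let $\mathcal B_d$ be the set of measurable maps $b:\mathbb R^d\to\mathbb R^d$ with $|b_i(x)|\le d^{1/7}$ for all $i$ and $x$. These maps need not be continuous, act coordinatewise, or be gradients. With the convention $\hat f(\xi)=\int e^{-i\xi u}f(u)\,du$ and $t=\xi^2/2$, define a kernel $\chi$ and a constant $K_0>0$ by
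$$\hat\chi(\xi)=\frac{2}{e^t+1-2t},\qquad R(\xi)=\frac{4(\sinh t-t)}{e^t+1-2t},\qquad K_0^2=\frac1{4\pi}\int_{\mathbb R}\frac{R(\xi)}{\xi^4}\,d\xi .$$

**Theorem 4.** *Let $\pi_d=\pi_d^{\mathrm L}$ and consider proposals (1).*

*(a) If $\sigma^2=\ell^2d^{-2/3}$ with $\ell>0$ fixed, then $\sup_{b\in\mathcal B_d}a_d\to2\Phi(-K_0\ell^{3/2})$. This limit is attained by $b_i(x)=(\chi*\operatorname{sgn})(x_i/\sigma)$.*

*(b) The supremum of $d^{2/3}\,\mathrm{ESJD}_d$ over $\sigma\in(0,1]$ and $b\in\mathcal B_d$ converges to $(K_{\mathrm L}/K_0)^{4/3}h_{\mathrm L}$.*

*Proof.* See Appendix C. ∎

Numerical quadrature gives $K_0^2\approx0.0298$ and $(K_{\mathrm L}/K_0)^{4/3}\approx1.71$. The proofs do not use these values.

## 4 Practical implications

The table compares the asymptotically optimal jumping distances on the Laplace target.

| Drift | Optimal $\mathrm{ESJD}_d$ divided by $h_{\mathrm L}d^{-2/3}$ | Acceptance rate |
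|---|---|---|
| MY-MALA with small $\lambda$ [4] | $1$ | $0.360$ |
| Best $b\in\mathcal B_d$ | $\approx1.71$ | $0.360$ |
| Best random drift with drift ratio $o(1)$ | $\approx0.488\log d$ | $0.360$ |

The tuning rule of [4] survives both optimizations. Replacing the Moreau–Yosida gradient by any other bounded substitute can gain at most about $71\%$, and the optimal one in Theorem 4 smooths the sign function over a window of width comparable to $\sigma$. The randomized proposal serves to show that the logarithmic bound is sharp. We make no claim about its cost or its performance in moderate dimension.

Theorem 1(a) also applies to unadjusted algorithms, such as that of [7], because every iterate after the initial one has a law of the form $\nu*\gamma_\sigma$. Under A1, if $\sigma^2\gg d^{-2/3}\log d$, all these iterates are at total variation distance $1-o(1)$ from the target. This holds for every smoothing parameter and initial law.

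A better step-size exponent therefore requires leaving the form (2). One way is to build the non-smooth term into the proposal density, as in [13, 11].

## 5 Discussion

For the Laplace target, the exponent $2/3$ of [4] is forced by the combination of Gaussian noise and kinks. Within the classes of Theorems 3 and 4, the remaining room for improvement is now known to leading order.

Three questions are not settled here. First, the optimal proposals are analyzed through their acceptance rate and jumping distance, and we do not prove a diffusion limit for them. Second, deterministic drifts outside $\mathcal B_d$ obey the upper bounds of Theorems 1 and 2, but we do not know whether they can gain the logarithm. Third, A1 excludes overcomplete penalties such as total variation on a two-dimensional grid.

## A Proof of Theorem 1

Throughout the appendices, $\zeta$ is a standard normal variable and $\rho(u)=(1+u^2)^{-1}$. Constants $C$ may depend on $L$, on a fixed $\ell$ and on a fixed test function $f$, but not on $d$ or on the proposal.

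Let $\mathcal T$ be the set of real even functions $f$ such that $\hat f$ is smooth and compactly supported in $\{|\xi|>1\}$. Each $f\in\mathcal T$ equals $k''$ for the even Schwartz function $k$ with $\hat k=-\hat f/\xi^2$. Put
$$\mu(f)=-k(0)=\frac1{2\pi}\int\frac{\hat f(\xi)}{\xi^2}\,d\xi .$$
For a scale $s\in(0,1]$, define
$$T(x)=\sum_{i=1}^df(x_i/s),\qquad N(x)=\sum_{i=1}^d\rho(x_i/s).$$
The statistic $T$ detects the kinks, and $N$ is a smooth count of the coordinates near zero.

### A.1 The statistics under the target

**Lemma 1.** *Under A1, for $X\sim\pi_d$,*
$$\mathbb ET(X)=2\beta\mu(f)ds^2+O(ds^3),\qquad\operatorname{Var}T(X)\le Cds,$$
$$\mathbb EN(X)\le C_1ds,\qquad\operatorname{Var}N(X)\le Cd/s,$$
*where $C_1$ depends only on $L$.*

*Proof.* Fix $i$ and all coordinates other than the $i$-th. Let $q$ be the conditional density of $X_i$. For $|y|\le1$,
$$q(x_i+y)\ge q(x_i)\exp(-y\,\partial_iF(x)-L/2-1).$$
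Integrate in $y$ and use $\int_{-1}^1e^{-ay}dy\ge2+a^2/3$. This gives
$$q(x_i)\,\big(1+\partial_iU(x)^2\big)\le C. \tag{6}$$
Hence, for integrable $\varphi\ge0$,
$$\mathbb E\big[\varphi(X_i/s)(1+\partial_iU(X)^2)\big]\le Cs\int\varphi. \tag{7}$$
The bounds for $N$ follow from (7) and the Poincaré inequality.

In the sense of distributions,
$$q''=q\,\big((\partial_iU)^2-\partial_{ii}F\big)-2\theta_iq(0)\delta_0,$$
and the first term is bounded by (6). Therefore
$$\int f(y/s)q(y)\,dy=s^2\int k(y/s)\,q''(dy)=2\theta_iq(0)\mu(f)s^2+O(s^3).$$
Averaging over the other coordinates and summing over $i$ gives the mean of $T$.

For the variance, put $\widetilde T(x)=s\sum_ik'(x_i/s)\,\partial_iU(x)$. Integration by parts in each coordinate gives
$$\mathbb E[(T-\widetilde T)\varphi]=-s\sum_i\mathbb E[k'(X_i/s)\,\partial_i\varphi]$$
for bounded smooth $\varphi$ with bounded gradient. Taking $\varphi=T-\mathbb ET$ and using (7),
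$$\operatorname{Var}T\le\operatorname{Cov}(T,\widetilde T)+Cds. \tag{8}$$
Since $k'(0)=0$, the function $\widetilde T$ is locally Lipschitz, and almost everywhere
$$\partial_j\widetilde T=f(x_j/s)\,\partial_jU+s\sum_ik'(x_i/s)\,\partial_{ij}F .$$
By (7) and the Hessian bound, $\widetilde T\in \mathrm L^2(\pi_d)$ and $\mathbb E|\nabla\widetilde T|^2\le Cds$. So $\operatorname{Var}\widetilde T\le Cds$, and Cauchy–Schwarz in (8) gives $\operatorname{Var}T\le Cds$. ∎

### A.2 The statistics after Gaussian noise

**Lemma 2.** *Let $\Xi=\sigma/s\ge1$, $w\in\mathbb R^d$, $Y=w+\sigma Z$ and $n(w)=\mathbb EN(Y)$. Then*
$$\sum_i|\mathbb Ef(Y_i/s)|\le C\,\Xi^6e^{-\Xi^2/2}n(w),\qquad\operatorname{Var}T(Y)\le Cn(w).$$
*If $n(w)\ge4C_1ds$, then $\mathbb P(N(Y)\le2C_1ds)\le C/(ds)$.*

*Proof.* The function $u\mapsto\mathbb Ef(u+\Xi\zeta)$ has Fourier transform $\hat f(\xi)e^{-\Xi^2\xi^2/2}$. This transform and its second derivative are supported in a fixed compact set and bounded by $C\Xi^4e^{-\Xi^2/2}$. Hence
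$$|\mathbb Ef(u+\Xi\zeta)|\le C\,\Xi^4e^{-\Xi^2/2}\rho(u).$$
By Jensen's inequality, $\mathbb E\rho(u+\Xi\zeta)\ge(1+u^2+\Xi^2)^{-1}\ge\rho(u)/(2\Xi^2)$. This proves the first bound.

The coordinates of $Y$ are independent, $f^2\le C\rho$ and $\rho^2\le\rho$. Thus $\operatorname{Var}T(Y)\le Cn(w)$ and $\operatorname{Var}N(Y)\le n(w)$. The last claim follows from Chebyshev's inequality. ∎

### A.3 Conclusion

Fix $f\in\mathcal T$ with $\mu(f)=1$. Suppose first that $\sigma\le\sigma_0$, where $\sigma_0$ is a sufficiently small constant depending on $L$. Take $\Xi=2\sqrt{\log(1/\sigma)}$, $s=\sigma/\Xi$ and
$$B=\{x:\ T(x)\ge\beta ds^2,\ N(x)\le2C_1ds\}.$$
Lemma 1 and Chebyshev's inequality give $\pi_d(B^c)\le C/(ds^3)$.

We claim that $\mathbb P(w+\sigma Z\in B)\le C/(ds^3)$ for every $w$. If $n(w)\ge4C_1ds$, this follows from the last part of Lemma 2. Otherwise $T(w+\sigma Z)$ has variance at most $Cds$ and mean at most $C\Xi^6\sigma^2ds\le\beta ds^2/2$, so Chebyshev's inequality applies. Consequently
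$$\int\pi_d\wedge(\nu*\gamma_\sigma)\le\pi_d(B^c)+\sup_w\mathbb P(w+\sigma Z\in B)\le\frac C{ds^3},$$
which is (4). If $\sigma>\sigma_0$, write $\nu*\gamma_\sigma=\nu'*\gamma_{\sigma_0}$ and enlarge $C$. This proves (a).

The second marginal of $M$ is dominated both by $\pi_d$ and by the law of $Y$, which has the form $\nu*\gamma_\sigma$. This proves (b).

For (c), use $a_d\le1$ if $\sigma^2\le d^{-2/3}\log d$, and use (b) otherwise. In both cases $\sigma^2a_d\le Cd^{-2/3}\log d$, and (3) bounds $\mathrm{ESJD}_d$. Testing the Dirichlet form on the coordinate functions shows that the spectral gap is at most $d\,\mathrm{ESJD}_d/(2\sum_i\operatorname{Var}X_i)$. The variances are bounded below, because the marginal densities are bounded above by (6). ∎

## B Proof of the results for the Laplace target

In Sections B.1–B.3 we have $\sigma^2=\ell^2d^{-2/3}\log d$, and we put
$$c_\ell=(3/2)^{3/2}\ell^3,\qquad V=\frac{2c_\ell}{3\pi}=2K_*^2\ell^3 .$$
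We use the standard identity
$$\mathbb E[1\wedge e^{A}]=2\Phi(-\sqrt v/2)\quad\text{for }A\sim\mathrm N(-v/2,v). \tag{9}$$

### B.1 The bounds valid for every drift

Take $\Xi^2=\frac23\log d+\sqrt{\log d}$ and $s=\sigma/\Xi$. Then
$$ds^3\to c_\ell,\qquad\Xi^6e^{-\Xi^2/2}=o(s). \tag{10}$$
Fix $f\in\mathcal T$ with $\mu(f)>0$, and set
$$m=c_\ell\,\mu(f),\qquad v=\frac{c_\ell}2\int f^2,\qquad Q(x)=s^2\sum_if(x_i/s)^2 .$$
Under $\pi_d^{\mathrm L}$, the variable $sT(X)$ is a sum of independent terms bounded by $Cs$. Its mean tends to $m$ by Lemma 1 with $\beta=1/2$, and its variance tends to $v$. By Lindeberg's theorem it converges in law to $\mathrm N(m,v)$.

Moreover $\mathbb EQ(X)\to v$. Independence gives $\operatorname{Var}Q(X)\le Cds^5\to0$ and $\operatorname{Var}N(X)\le Cds$. We can therefore choose $\eta_d\to0$ such that
$$B_d=\{x:\ N(x)\le2C_1ds,\ |Q(x)-v|\le\eta_d\}$$
satisfies $\pi_d^{\mathrm L}(B_d)\to1$.

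**Lemma 3.** *With $Y=w+\sigma Z$,*
$$\limsup_d\ \sup_{w\in\mathbb R^d,\,z\in\mathbb R}\ \big[\mathbb P(sT(Y)\ge z,\ Y\in B_d)-\Phi(-z/\sqrt v)\big]\le0 .$$

*Proof.* If not, there is a subsequence of dimensions, with points $w_d$ and $z_d$, along which the bracket is bounded below by a positive constant. Then $\mathbb P(Y\in B_d)$ is also bounded below. By Lemma 2, eventually $n(w_d)\le4C_1ds$. Lemma 2 and (10) now give
$$s\sum_i|\mathbb Ef(Y_i/s)|=o(ds^3)=o(1).$$
Also $\operatorname{Var}Q(Y)\le Cs^4n(w_d)\to0$. Since $|Q(Y)-v|\le\eta_d$ with probability bounded below, it follows that $\mathbb EQ(Y)\to v$.

Thus $sT(Y)$ is a sum of independent terms bounded by $Cs$, with mean tending to $0$ and variance tending to $v$. Its distribution function converges uniformly to that of $\mathrm N(0,v)$, which is a contradiction. ∎

*Proof of Theorem 2(a).* The measure $M$ is symmetric, is dominated by $P$, and has marginals dominated by $\pi_d^{\mathrm L}$. Hence
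$$a_d\le2M\{T(y)\ge T(x)\}\le2\,\mathbb P\big(T(Y)\ge T(X),\ Y\in B_d\big)+2\pi_d^{\mathrm L}(B_d^c).$$
Condition on $(X,W)$ and apply Lemma 3 with $z=sT(X)$. We obtain
$$\limsup_d a_d\le2\,\mathbb E\,\Phi(-m/\sqrt v-\zeta)=2\Phi\big(-m/\sqrt{2v}\big).$$
By Plancherel's theorem,
$$\frac{m^2}v=\frac{c_\ell}\pi\,\frac{\big(\int\hat f\,\xi^{-2}\big)^2}{\int\hat f^2}.$$
As $\hat f$ approaches $\xi^{-2}\mathbf 1\{|\xi|>1\}$ in $\mathrm L^2$, this tends to $2c_\ell/(3\pi)=V$. Since $\sqrt{V/2}=K_*\ell^{3/2}$, part (a) follows. ∎

For any probability measure $\nu$, the overlap $\int\pi_d^{\mathrm L}\wedge(\nu*\gamma_\sigma)$ is at most
$$\pi_d^{\mathrm L}(B_d^c)+\pi_d^{\mathrm L}(sT<m/2)+\sup_w\mathbb P\big(sT(w+\sigma Z)\ge m/2,\ w+\sigma Z\in B_d\big).$$
The limit superior of this expression is at most $2\Phi(-m/(2\sqrt v))$. Optimizing over $f$ as before,
$$\limsup_d\ \sup_\nu\int\pi_d^{\mathrm L}\wedge(\nu*\gamma_\sigma)\le2\Phi(-\sqrt V/2). \tag{11}$$

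### B.2 Approximate deconvolution

**Lemma 4.** *The functions in (5) have the following properties.*

*(i) For large $d$ and $1\le j\le J$, $|r_j(x)|\le C\sigma e^{-|x|/\sqrt\sigma}$.*

*(ii) $2d\int r_J^2\to V$.*

*(iii) $d\int(r_J*\gamma_\sigma)^2\to0$.*

*Proof.* With $\tau=\sigma^2(1+\omega^2)/2$ we have
$$\hat r_j(\omega)=\frac{(1-e^{-\tau})^j}{1+\omega^2},$$
which is entire for $j\ge1$.

(i) Let $\omega=u+iy$ with $|y|\le\sigma^{-1/2}$. Then $|e^{-\tau}|\le e^{\sigma/2-\sigma^2u^2/2}$ and $\operatorname{Im}\tau=\sigma^2uy$. If $|u|\le\sigma^{-5/4}$, then $|\operatorname{Im}\tau|\le\sigma^{1/4}$, so for small $\sigma$
$$|1-e^{-\tau}|^2=1-|e^{-\tau}|\big(2\cos\operatorname{Im}\tau-|e^{-\tau}|\big)\le1.$$
For larger $|u|$ we have $|1-e^{-\tau}|\le1+2e^{-1/(2\sqrt\sigma)}$. Since $J\le1/\sigma$, it follows that $|1-e^{-\tau}|^{j-1}\le2$ throughout the strip.

In the strip we also have $|1-e^{-\tau}|\le C\min(1,|\tau|)$ and $|1+\omega^2|\ge u^2$. Therefore
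$$|\hat r_j(\omega)|\le C\min(\sigma^2,u^{-2}). \tag{12}$$
The integral of this bound over $u$ is $O(\sigma)$. Moving the contour of the inversion integral to $y=\operatorname{sgn}(x)\sigma^{-1/2}$ gives (i).

(ii) Put $\Omega=\sqrt{2\log J}/\sigma$. Since $\log J\sim\frac13\log d$, we have $d/\Omega^3\to c_\ell$. Plancherel's theorem and the substitution $\omega=\Omega\xi$ give
$$\Omega^3\int r_J^2=\frac1{2\pi}\int\frac{\big(1-e^{-\sigma^2/2}J^{-\xi^2}\big)^{2J}}{(\Omega^{-2}+\xi^2)^2}\,d\xi .$$
On $|\xi|\le1/2$ the integrand is at most $\Omega^4\exp(-J^{3/4})$, which tends to $0$. Elsewhere it is dominated by $\xi^{-4}$ and converges almost everywhere to $\xi^{-4}\mathbf 1\{|\xi|>1\}$. The right side thus tends to $1/(3\pi)$, which gives (ii).

(iii) For $z\in[0,1]$ we have $z(1-z)^{J-1}\le1/J$. Hence $|\hat r_J(\omega)|e^{-\sigma^2\omega^2/2}\le2|\hat r_1(\omega)|/J$ for real $\omega$. By (12), the quantity in (iii) is at most $Cd\sigma^3/J^2$, which tends to $0$. ∎

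The number $\varepsilon=\int r_J$ is smaller than any negative power of $d$. By (i) and $J\sigma\le\lambda^2$,
$$|\bar\nu/p-1|\le C\lambda^2. \tag{13}$$
The sum in (5) telescopes after convolution:
$$\tilde p:=\bar\nu*\gamma_\sigma=\frac{p-r_J}{1-\varepsilon}.$$
So $\bar\nu$ and $\tilde p$ are probability densities for large $d$, and $|\tilde p/p-1|\le C\sigma$.

Let $\psi=\log(p/\tilde p)$ and $\Psi(x)=\sum_i\psi(x_i)$. Uniformly in $x$,
$$\psi=(1+O(\sigma))\,r_J/p+O(\varepsilon).$$
On $|x|\le\sigma^{1/4}$ we have $1/p\to2$ uniformly. Outside this interval, (i) makes $r_J/p$ smaller than any negative power of $d$. Lemma 4(ii) therefore gives
$$\|\psi\|_\infty\le C\sigma,\qquad d\int(\psi-2r_J)^2\tilde p\to0,\qquad d\int\psi^2\tilde p\to V,\qquad d\int\psi\,\tilde p\to-\frac V2. \tag{14}$$
The last limit follows from the preceding one by expanding $\int(e^\psi-1)\tilde p=0$.

*Proof of Theorem 2(c).* By (14) and Lindeberg's theorem, $\Psi$ converges in law to $\mathrm N(-V/2,V)$ under $\tilde p^{\otimes d}=\bar\nu^{\otimes d}*\gamma_\sigma$. By (9),
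$$\int\pi_d^{\mathrm L}\wedge\tilde p^{\otimes d}=\int(1\wedge e^\Psi)\,\tilde p^{\otimes d}\to2\Phi(-\sqrt V/2).$$
This matches (11). ∎

### B.3 Proof of Theorem 2(b)

*Step 1: the proposal is well defined.* Since $|x|-\lambda/2\le g^\lambda(x)\le|x|$, we have
$$e^{-\lambda}p\le p_0\le e^{-\lambda/2}p.$$
The map $w_\lambda$ is an increasing bijection. Its slope is at least $1-\sigma^2/(2\lambda)$, and it moves each point by at most $\sigma^2/2$. Hence, for large $d$,
$$\nu_0\le\frac{e^{-\lambda/2+\sigma^2/2}}{1-\sigma^2/(2\lambda)}\,p\le(1-\lambda/4)\,p .$$
By (13), $\nu_1>0$. Also $\int\nu_1=1-\int p_0\le\lambda$, and $\bar p$ is a probability density.

Until Step 5 we omit the final reset, so that the proposal is a product $q^{\otimes d}$.

*Step 2: approximate reversibility.* Start one coordinate from $\bar p$. Then $W_i$ has density $\nu_0+\nu_1=\bar\nu$ and $Y_i$ has density $\tilde p$. The pair $(X_i,Y_i)$ has density $S=S_0+S_1$, where
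$$S_0(x,y)=p_0(x)\gamma_\sigma(y-w_\lambda(x)),\qquad S_1(x,y)=\int\nu_1(w)\gamma_\sigma(x-w)\gamma_\sigma(y-w)\,dw .$$
Writing $g=g^\lambda$,
$$\Lambda(x,y):=\log\frac{S_0(y,x)}{S_0(x,y)}=g(x)-g(y)+\frac{y-x}2\big(g'(x)+g'(y)\big)+\frac{\sigma^2}8\big(g'(x)^2-g'(y)^2\big).$$
The function $g'$ is bounded by $1$ and is $\lambda^{-1}$-Lipschitz, so $|\Lambda|\le\big((y-x)^2+\sigma^2|y-x|\big)/\lambda$.

The term $S_1$ is symmetric, and $(\sqrt a-\sqrt{a'})^2\le\frac14(a+a')\log^2(a/a')$ for $a,a'>0$. Therefore
$$H^2:=\iint\big(\sqrt S-\sqrt{S^\top}\big)^2\le\iint\Big(\sqrt{S_0}-\sqrt{S_0^\top}\Big)^2\le\frac12\iint\Lambda^2S_0\le\frac{C\sigma^4}{\lambda^2}=o(1/d).$$
The squared Hellinger distance decreases under marginalization and is subadditive over products. Thus $\int(\sqrt{\bar p}-\sqrt{\tilde p})^2\le H^2$, and
$$\|S^{\otimes d}-(S^\top)^{\otimes d}\|_1\to0,\qquad\|\bar p^{\otimes d}-\tilde p^{\otimes d}\|_1\to0. \tag{15}$$

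*Step 3: a joint central limit theorem.* The last two limits in (14) remain true with $\bar p$ in place of $\tilde p$, because
$$\Big|\|\psi\sqrt{\bar p}\|_2-\|\psi\sqrt{\tilde p}\|_2\Big|\le C\sigma H,\qquad\Big|\int\psi(\bar p-\tilde p)\Big|\le H\big(\|\psi\sqrt{\bar p}\|_2+\|\psi\sqrt{\tilde p}\|_2\big).$$
When $X_i\sim\bar p$,
$$\mathbb E[\psi(X_i)\psi(Y_i)]=2\,\mathbb E[\psi(X_i)\,(r_J*\gamma_\sigma)(W_i)]+\mathbb E[\psi(X_i)\,(\psi-2r_J)(Y_i)].$$
Both terms are $o(1/d)$ by Cauchy–Schwarz. For the first we use Lemma 4(iii) and $\bar\nu\le1$, and for the second we use (14). By Lindeberg's theorem, under $S^{\otimes d}$ the pair $(\Psi(X),\Psi(Y))$ converges in law to a pair $(A_1,A_2)$ of independent $\mathrm N(-V/2,V)$ variables.

*Step 4: the acceptance rate.* For fixed $n>0$,
$$P(x,y)\ge(e^{\Psi(x)}\wedge n)\,\tilde p^{\otimes d}(x)\,q^{\otimes d}(x,y).$$
By (15), the density $\tilde p^{\otimes d}(x)q^{\otimes d}(x,y)$ and its transpose are both within $o(1)$ of $S^{\otimes d}$ in $\mathrm L^1$. Hence
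$$\liminf_d a_d\ge\liminf_d\iint\big(e^{\Psi(x)}\wedge e^{\Psi(y)}\wedge n\big)S^{\otimes d}=\mathbb E[e^{A_1}\wedge e^{A_2}\wedge n].$$
Let $n\to\infty$. Under the measure tilted by $e^{A_1}$, the difference $A_2-A_1$ has law $\mathrm N(-V,2V)$. By (9),
$$\mathbb E[e^{A_1}\wedge e^{A_2}]=2\Phi(-\sqrt{V/2})=2\Phi(-K_*\ell^{3/2}).$$
Part (a) gives the matching upper bound.

*Step 5: the size of the drift.* When $X_i\sim\bar p$,
$$\mathbb E(W_i-X_i)^2\le\frac{\sigma^4}4+\sigma^2\int\nu_1\le2\lambda\sigma^2 .$$
Since $p\le e^\lambda\bar p$, we get $\mathbb E|W-X|^2\le C\lambda\sigma^2d$ when $X\sim\pi_d^{\mathrm L}$. The reset therefore occurs with probability at most $C\sqrt\lambda$. It changes $P$ by $o(1)$ in $\mathrm L^1$, and so changes $a_d$ by $o(1)$. After the reset the drift ratio is at most $\lambda^{1/4}$, which tends to $0$. ∎

### B.4 Proof of Theorem 3

We have $(K_{\mathrm L}/K_*)^{4/3}=\pi^{1/3}/3$. The lower bound follows from Theorem 2(b) and (3), applied at the value of $\ell$ that maximizes $2\ell^2\Phi(-K_*\ell^{3/2})$.

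For the upper bound, take any sequence of admissible proposals and write $\sigma^2=\ell_d^2d^{-2/3}\log d$. By (3) it suffices to show that $\limsup\ell_d^2a_d\le\pi^{1/3}h_{\mathrm L}/3$. We may pass to a subsequence along which $\ell_d\to\ell\in[0,\infty]$.

If $\ell=0$, use $a_d\le1$. If $\ell=\infty$, Theorem 1(b) gives $\ell_d^2a_d\le C/\ell_d\to0$. Otherwise fix $\ell'<\ell$. The proposals eventually have noise level $\ell'd^{-1/3}\sqrt{\log d}$, so Theorem 2(a) gives
$$\limsup_d\ell_d^2a_d\le2\ell^2\Phi\big(-K_*(\ell')^{3/2}\big).$$
Letting $\ell'\uparrow\ell$ finishes the proof. ∎

## C Proof of Theorem 4

### C.1 An antisymmetric statistic

Since $e^t+1-2t\ge3-2\log2>0$, the kernel $\chi$ is an even Schwartz function with integral $1$. The function $R$ is nonnegative, bounded, and $O(\xi^6)$ at zero. For a real even Schwartz function $f$, or for $f=|\cdot|$, put
$$D_f(u,u')=f(u)-f(u')+\frac{u'-u}2\big[(\chi*f')(u)+(\chi*f')(u')\big].$$
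This function is antisymmetric. For Schwartz $f$, the Fourier transform of $u\mapsto D_f(u,u+z)$ is $\hat f(\xi)A(\xi,z)$, where
$$A(\xi,z)=1-e^{i\xi z}+\tfrac i2\,\xi z\,\hat\chi(\xi)\,(1+e^{i\xi z}).$$
The definition of $\hat\chi$ is equivalent to $\hat\chi\,\big(1+(1-\xi^2)e^{-t}\big)=2e^{-t}$. Combining this with $\mathbb E[\zeta e^{i\xi\zeta}]=i\xi e^{-t}$ and $\mathbb E[\zeta^2e^{i\xi\zeta}]=(1-\xi^2)e^{-t}$ gives
$$\mathbb E[\zeta A(\xi,\zeta)]=0,\qquad\mathbb E|A(\xi,\zeta)|^2=2\,\mathbb EA(\xi,\zeta)=2(1-e^{-t})-\xi^2\hat\chi e^{-t}=R(\xi). \tag{16}$$
For Schwartz $f$, the inequality $\rho(u')\le2\rho(u)(1+|u'-u|^2)$ also gives
$$|\partial_{u'}^jD_f(u,u')|\le C\rho(u)(1+|u'-u|)^3,\qquad j=0,1,2. \tag{17}$$

### C.2 The upper bound on the acceptance rate

Write $\sigma=\ell_dd^{-1/3}$. Suppose that $\ell_d$ is bounded away from zero and that $\ell_d\le\log^2d$. Take any sequence $b\in\mathcal B_d$. Fix a real even Schwartz function $f$ with $m_f>0$, where
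$$m_f=\frac1{4\pi}\int\frac{\hat fR}{\xi^2},\qquad v_f=\frac1{4\pi}\int\hat f^2R .$$
Put $u_i=X_i/\sigma$, $\delta_i=-\sigma b_i(X)/2$ and
$$\Gamma=\sigma\sum_iD_f(u_i,u_i+\delta_i+Z_i),\qquad\Gamma_0=\sigma\sum_iD_f(u_i,u_i+Z_i).$$
The statistic $\Gamma$ is an antisymmetric function of $(X,Y)$ and $M$ is symmetric. Hence
$$a_d\le2\,\mathbb P(\Gamma\le0). \tag{18}$$

The density of $u_i$ is $\frac\sigma2e^{-\sigma|u|}$, with Fourier transform $\sigma^2/(\sigma^2+\xi^2)$. Parseval's identity, (16) and dominated convergence give
$$\mathbb E\Gamma_0=\frac{d\sigma^3}{4\pi}\int\frac{\hat fR}{\sigma^2+\xi^2}=\ell_d^3(m_f+o(1)),\qquad\operatorname{Var}\Gamma_0=\ell_d^3(v_f+o(1)).$$
By (17), the fourth moments of the summands of $\Gamma_0$ add up to $O(d\sigma^5)=o(1)$.

We now compare $\Gamma$ with $\Gamma_0$. The derivative of $y\mapsto\mathbb ED_f(u,u+y+\zeta)$ at $y=0$ is $\mathbb E[\zeta D_f(u,u+\zeta)]$, which vanishes for every $u$ by (16). Put $\delta=\sigma d^{1/7}$, which tends to $0$ and bounds every $|\delta_i|$. Given $X$, the summands of $\Gamma-\Gamma_0$ are independent, so (17) yields
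$$\big|\mathbb E[\Gamma-\Gamma_0\mid X]\big|\le C\sigma\delta^2\sum_i\rho(u_i),\qquad\operatorname{Var}(\Gamma-\Gamma_0\mid X)\le C\sigma^2\delta^2\sum_i\rho(u_i).$$
The second moment of $\sum_i\rho(u_i)$ is at most $C(d\sigma)^2$. Therefore
$$\mathbb E(\Gamma-\Gamma_0)^2\le C(d\sigma^2\delta^2)^2+Cd\sigma^3\delta^2\le Cd^{-2/21}\log^{16}d\to0 .$$

If $\ell_d\to\infty$, then (18) and Chebyshev's inequality give
$$a_d\le C\ell_d^{-3}. \tag{19}$$
If $\ell_d\to\ell\in(0,\infty)$, then (18) and Lyapunov's theorem give $\limsup a_d\le2\Phi(-\ell^{3/2}m_f/\sqrt{v_f})$. Letting $\hat f$ approach $\xi^{-2}$ in $\mathrm L^2(R\,d\xi)$, we obtain
$$\limsup_d a_d\le2\Phi(-K_0\ell^{3/2}). \tag{20}$$

### C.3 The optimal drift

We use the following special case of [19, Theorem 8]. For each $d$, let $\Lambda_1,\dots,\Lambda_d$ be i.i.d. log Metropolis–Hastings ratios at stationarity. Suppose that $d\,\mathbb E\Lambda_1^2\to v<\infty$, and that $\mathbb E[\Lambda_1^2;\Lambda_1<-\eta_d]=o(\mathbb E\Lambda_1^2)$ for some positive $\eta_d\to0$. Then $\sum_i\Lambda_i$ converges in law to $\mathrm N(-v/2,v)$.

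Let $\sigma=\ell d^{-1/3}$, $f=|\cdot|$ and $b_*=\chi*\operatorname{sgn}$. The drift $b_i(x)=b_*(x_i/\sigma)$ belongs to $\mathcal B_d$ for large $d$. The log ratio of the first coordinate is
$$\Lambda_1=\sigma D_f(u,u')+\frac{\sigma^2}8\big(b_*(u)^2-b_*(u')^2\big),\qquad u=\frac{X_1}\sigma,\quad u'=u+Z_1-\frac\sigma2b_*(u).$$
The function $b_*-\operatorname{sgn}$ decays faster than any power. If $u$ and $u'$ have the same sign, then
$$D_f(u,u')=\frac{u'-u}2\big[(b_*-\operatorname{sgn})(u)+(b_*-\operatorname{sgn})(u')\big].$$
If their signs differ, then $|u|\le|u'-u|$. In both cases
$$|D_f(u,u')|+|b_*(u)^2-b_*(u')^2|\le C\rho(u)(1+|u'-u|)^3 .$$
Hence $\mathbb E\Lambda_1^4=O(\sigma^5)$, and by dominated convergence
$$d\,\mathbb E\Lambda_1^2\to\frac{\ell^3}2\int\mathbb E\,D_f(u,u+\zeta)^2\,du .$$
Since $f''=2\delta_0$, the integrable function $u\mapsto D_f(u,u+z)$ has Fourier transform $-2A(\xi,z)/\xi^2$ for $\xi\ne0$. By Plancherel's theorem and (16), the limit above equals
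$$\frac{\ell^3}\pi\int\frac R{\xi^4}=4K_0^2\ell^3 .$$
The quoted theorem applies with $\eta_d=\sqrt\sigma$, and (9) gives $a_d\to2\Phi(-K_0\ell^{3/2})$. Together with (20), this proves (a).

### C.4 Optimizing the step size

The lower bound in (b) follows from (a) and (3). For the upper bound, take any sequence $\sigma=\ell_dd^{-1/3}\le1$ and $b\in\mathcal B_d$. The drift ratio is at most $\sigma d^{1/7}$. By passing to subsequences, it suffices to treat two cases.

If $\ell_d>\log^2d$, then (3) and Theorem 1(b) give
$$\mathrm{ESJD}_d\le C\log^{3/2}d\,\Big(\frac1{d\sigma}+d^{-5/7}\Big)=o(d^{-2/3}).$$

If $\ell_d\le\log^2d$, the drift ratio tends to $0$, so (3) gives $d^{2/3}\mathrm{ESJD}_d\le(1+o(1))\ell_d^2a_d+o(1)$. We may assume that $\ell_d\to\ell\in[0,\infty]$. Then $\ell_d^2a_d\to0$ if $\ell=0$, and also if $\ell=\infty$, by (19). In the remaining case, (20) gives
$$\limsup_d\ell_d^2a_d\le2\ell^2\Phi(-K_0\ell^{3/2})\le(K_{\mathrm L}/K_0)^{4/3}h_{\mathrm L}.$$
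This proves (b). ∎
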